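\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{notn}{Notation}
\newtheorem{problem}{Problem}
\newtheorem*{hyp}{Max-SAT Hypothesis}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Lm}{L_{\min}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}

\title{The complexity of $p$-adic linear regression in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Linear regression with a $p$-adic loss is a model for hierarchical data. It can
be solved by trying every hyperplane through $n+1$ of the $k$ data points, where
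$n$ is the number of features. Baker, McCallum and Pattinson asked whether a
small prime allows anything faster. We answer this for every fixed $p$ and every
fixed $n\ge1$.

Our main result is a cutting theorem for $p$-adic losses. It gives a randomised
algorithm that comes within a factor $1+\eps$ of the optimum in time roughly
$k+\eps^{-(n+1)/2}$. This is nearly linear in the size of the dataset, and the
second term is the square root of the cost of searching digit by digit. The
method also gives global optimisation, to additive error $\eps$, for models that
are polynomial in their parameters. Exact regression takes time roughly
$k^{n+1}$, or $k^{(n+1)/2}$ on a quantum computer.

We prove matching lower bounds. Lowering the exponent of $k$ for exact
regression, or of $1/\eps$ for approximate regression, at even one prime and in
one dimension, would give an exponential improvement on exhaustive search for
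Max-SAT with clauses of unrestricted width. For methods that only evaluate the
loss at integral points, the bound $\eps^{-(n+1)/2}$ is unconditional.
\end{abstract}
\keywords{machine learning, $p$-adic geometry, approximation schemes, fine-grained complexity}
\maketitle

\section{Introduction}

Positions in a tree can be encoded as $p$-adic numbers, so that two items are
close when their common ancestor is deep. Baker, McCallum and Pattinson
\cite{BMP} fit linear models to such data by minimising the sum of the $p$-adic
absolute values of the residuals. They proved that an optimal hyperplane for $k$
points with $n$ features passes through $n+1$ of the points, which gives an
algorithm using $O(k^{n+2})$ operations. Their first open problem asks whether
this enumeration can be beaten when $p$ is small. Their second asks whether a
quantum computer can gain more from the $p$-adic structure than it gains from
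generic search.

Why might a small prime help?

The coefficients can be searched one digit at a time, and late digits have
little effect on the loss. On a bounded domain, accuracy $\eps$ requires only
$\log_p(1/\eps)$ digits of each coefficient, which leaves about $\eps^{-(n+1)}$
candidates. We show that the square root of this number is enough. The following
statements hold for all fixed $p$ and $n\ge1$, ignoring logarithms and an
arbitrarily small constant in the exponents.

\begin{description}
\item[Approximate regression] A hyperplane whose loss is at most $1+\eps$ times
the optimum can be found in time $k+\eps^{-(n+1)/2}$, with no assumption on the
data (Theorem~\ref{thm:approx}).
\item[Non-linear models] If the residuals are integral polynomials of bounded
degree in $d\ge4$ parameters, their mean absolute value can be minimised over
$\Z_p^d$, to additive error $\eps$, in time $k+\eps^{-d/2}$
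(Theorem~\ref{thm:poly}).
\item[Exact regression] An optimal hyperplane can be found in time $k^{n+1}$,
and in quantum time $k^{(n+1)/2}$ (Proposition~\ref{prop:exact} and
Theorem~\ref{thm:quantum}).
\item[Optimality] A smaller exponent in any of these regression bounds would
give an exponentially faster algorithm, classical or quantum respectively, for
Max-SAT (Theorem~\ref{thm:hard}). The one case not covered is the quantum bound
for $n=1$, which is already the size of the input.
\end{description}

The algorithms are unconditional. Unless exhaustive search for Max-SAT can be
beaten exponentially, the classical cost of $p$-adic linear regression is
therefore
\[
 k+\min\{k,\ \eps^{-1/2}\}^{\,n+1}.
\]

Where does the square root come from?

When a region of coefficient space shrinks by a factor $r$, each residual varies
$r$ times less across it. One may also hope that only a fraction $1/r$ of the
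residuals vanish somewhere in it. In an ultrametric space the others have
constant absolute value, so the loss would vary $r^2$ times less. Our Cutting
Theorem says that, for every dataset, both savings can be made at once using
about $r^{n+1}$ regions.

\subsection{Structure of the paper}

Sections~\ref{sec:cells} and~\ref{sec:problem} set up the problem and solve it
exactly. Section~\ref{sec:cutting} proves the Cutting Theorem.
Section~\ref{sec:poly} applies it to polynomial models, and
Section~\ref{sec:ml} to regression. Section~\ref{sec:lower} proves the lower
bounds. We end with open problems.

Earlier complexity results concern growing $n$. Baker \cite{Baker} proved
NP-hardness for $p=2$, and Mihara \cite{MiharaNP} for every prime. Those results
leave the cost in a fixed dimension undetermined. Algorithmic work includes beam
search and regression with the maximum loss \cite{Martins}, regression under a
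digitwise noise model \cite{MiharaNoise}, and descent on polydisc and Berkovich
spaces \cite{LFMR,Salazar}. We know of no earlier nearly linear time algorithm
with a $1+\eps$ guarantee for the sum loss on arbitrary data. For real linear
classification, conditional lower bounds in fixed dimension are given in
\cite{MOP}.

Several of our tools are borrowed. Cuttings by random sampling are due to
Clarkson \cite{Clarkson} and Haussler and Welzl \cite{HW}, and their
hierarchical use is developed in \cite{Chazelle}. Cuttings over $\Q_p$ that
control the number of crossings follow from work on distal structures
\cite{CGS,Anderson}. Our theorem controls the variation of the loss, with a sharp
exponent in every degree. Its real counterpart is Dudley's approximation of
convex bodies \cite{Dudley}. We use stratified sampling in the manner of Bourgain
and Lindenstrauss \cite{BL}, and combine cuttings with quantum search as Ambainis
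and Larka do \cite{AL}. The lower bound uses a discrete form of the eigenfunction
property of Kozyrev's wavelets \cite{Kozyrev}, a truncated power series of
Sherstov \cite{Sherstov}, and the idea from \cite{Baker,MiharaNP} of confining
the coefficients with extra data points.

\section{A brief overview of $p$-adic cells}\label{sec:cells}

We write $|x|_p$ for the absolute value on $\Q_p$ with $|p|_p=1/p$, and $\Z_p$
for its unit ball. For a vector or a polynomial, $\|\cdot\|$ is the largest
$p$-adic absolute value of a coordinate or coefficient.

A \emph{cell} is a set $B=u_B+T_B\Z_p^d$, where $T_B$ is an invertible matrix.
For a polynomial $f$ in $d$ variables put $f_B(v)=f(u_B+T_Bv)$. Then
$|f|_p\le\|f_B\|$ on $B$. If $f$ is affine, this bound is attained at $v=0$ or at
a standard basis vector.

Call $f$ \emph{flat} on $B$ if the constant term of $f_B$ is strictly larger in
absolute value than every other coefficient. In that case $|f|_p$ is constant on
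$B$. For a loss $L(u)=\sum_i\lambda_i|f_i(u)|_p$ with positive weights
$\lambda_i$, define the \emph{activity}
\[
 \act(B)=\sum_{i:\ f_i\text{ not flat on }B}\lambda_i\|(f_i)_B\|.
\]
The loss varies by at most $\act(B)$ on $B$.

Call $L$ \emph{normalised of degree $D$} if every $f_i$ has degree at most $D$,
every $\|f_i\|=1$, and $\sum_i\lambda_i\le1$. Any non-zero polynomial can be given
norm $1$ by moving a power of $p$ into its weight. Hence, if $\act(B)\le a$, then
\begin{equation}\label{eq:zoom}
 L(u_B+T_Bv)=c_B+a\,L_B(v)\qquad(v\in\Z_p^d),
\end{equation}
where $c_B$ is the contribution of the flat terms and $L_B$ is a normalised loss
with no more terms than $L$.

We use two standard facts. By Nakayama's lemma, every finite generating set of a
$\Z_p$-submodule of $\Q_p^d$ contains a basis of that submodule. By B\'ezout's
inequality, $d$ polynomials of degree at most $D$ in $d$ variables have at most
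$D^d$ common zeros at which the Jacobian matrix is invertible.

\section{Exact and approximate $p$-adic linear regression}\label{sec:problem}

\begin{problem}\label{prob:reg}
Given $X_1,\dots,X_k\in\Q^n$, $y_1,\dots,y_k\in\Q$ and $0\le\eps\le1$, put
\[
 L(u)=\sum_{i=1}^k|u\cdot(1,X_i)-y_i|_p,\qquad u=(u_0,\dots,u_n).
\]
Find $u\in\Q^{n+1}$ with $L(u)\le(1+\eps)\Lm$, where $\Lm$ is the least value of
$L$.
\end{problem}

The case $\eps=0$ is the problem studied in \cite{BMP}.

\begin{notn}
For regression we put $d=n+1$. Input numbers are ratios of integers of at most
$b$ bits. The prime $p$, the dimension, the degree $D$ and a parameter $\delta>0$
are fixed, and implied constants may depend on them. The notation $\Ot$ also
hides factors polynomial in $b$, $\log k$ and, when $\eps>0$, $\log(1/\eps)$.
Randomised and quantum algorithms succeed with probability at least $2/3$.
\end{notn}

Our regression algorithms work for any loss
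\begin{equation}\label{eq:loss}
 L(u)=\sum_{i=1}^k\lambda_i|\ell_i(u)|_p,\qquad \ell_i(u)=a_i\cdot u-y_i,
\end{equation}
with $a_i\in\Q^d$ and positive integer weights. After setting redundant
coordinates to zero, we may assume that the $a_i$ span $\Q^d$.

\subsection{Exact solutions}

A \emph{vertex} is a common zero of $d$ forms $\ell_i$ with independent linear
parts. The next lemma is the argument of \cite[Theorem 1]{BMP}, keeping track of
rank.

\begin{lemma}\label{lem:vertex}
For every $u\in\Q_p^d$ there is a vertex whose loss is at most $L(u)$. If $u$ is
rational with $\Ot(1)$ bits, such a vertex can be found in time $\Ot(k)$.
\end{lemma}

\begin{proof}
If $u$ is not a vertex, choose $v\ne0$ with $a_i\cdot v=0$ whenever
$\ell_i(u)=0$. Then
\begin{equation}\label{eq:line}
 L(u+\alpha v)=\text{constant}
 +\sum_{a_i\cdot v\ne0}\lambda_i|a_i\cdot v|_p\,|\alpha-\alpha_i|_p,
 \qquad \alpha_i=-\frac{\ell_i(u)}{a_i\cdot v}.
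\end{equation}
Take $\alpha=\alpha_j$ with $|\alpha_j|_p$ least. No term increases, since
$|\alpha_j-\alpha_i|_p\le|\alpha_i|_p$, and the rank of the vanishing forms goes
up. Repeat at most $d$ times.
\end{proof}

Thus the minimum over $\Q_p^d$ is attained at a vertex. By Cramer's rule, a
vertex and its residuals are rational with $O(b)$ bits.

\begin{prop}\label{prop:exact}
The loss \eqref{eq:loss} can be minimised exactly in deterministic time
$\Ot(k^{d})$.
\end{prop}

\begin{proof}
Every vertex lies on one of at most $k^{d-1}$ lines cut out by $d-1$ independent
forms. On such a line the loss has the form \eqref{eq:line}, and the vertices are
the points $\alpha_i$. These have $O(b)$ bits, so distinct ones are separated
within a window of $O(b)$ $p$-adic digits. Insert their digit strings in a trie,
and store at each node the total weight below it. The loss at $\alpha_j$ is then
found by one walk from the root to $\alpha_j$. Each line costs $\Ot(k)$.
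\end{proof}

For $d=1$ this is nearly linear, so we assume $d\ge2$ from now on.

\subsection{Many global minima}\label{sec:many}

Let $N$ be a power of $p$, and put $S_N=\sum_{c=1}^{N-1}|c|_p$. Take the $k=dN$
points in which $X$ is zero or a standard basis vector and
$y\in\{0,\dots,N-1\}$. In the coordinates $z_0=u_0$ and $z_j=u_0+u_j$, the loss is
\[
 \sum_{j=0}^{n}\ \sum_{c=0}^{N-1}|z_j-c|_p .
\]
The inner sum equals $S_N$ when $z_j\in\{0,\dots,N-1\}$ and is larger otherwise.
So there are $(k/d)^d$ optimal hyperplanes, whatever the prime. Our lower bounds
will come from perturbing a landscape of this kind.

\section{Cutting Theorem}\label{sec:cutting}

Dividing $\Z_p^d$ into its $r^d$ residue classes modulo $r$ guarantees only that
each class has activity at most $1/r$. We now show that almost the same number of
cells, adapted to the data, achieves $1/r^2$.

\begin{thm}\label{thm:cut}
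Let $L$ be a normalised loss of degree $D\ge1$ in $d$ variables, and let $r>1$ be
a power of $p$. Then $\Z_p^d$ can be partitioned into $O(r^d\log^{2d}r)$ cells,
each of activity at most $r^{-2}$. Each cell is a union of residue classes modulo
$pr^2$. The implied constant depends only on $p$, $d$ and $D$.
\end{thm}

\begin{proof}
Write $r=p^{h-1}$ and $H=2h-1$, so that $p^H=pr^2$. The balls
\[
 cp^j+p^{j+1}\Z_p\quad(0\le j<H,\ 1\le c<p)\qquad\text{and}\qquad p^H\Z_p
\]
partition $\Z_p$ into at most $pH$ parts. Call the part containing $x$ the
\emph{type} of $x$. Say that $f$ \emph{conflicts} with a set $B$ if the type of
$f(u)$ is not constant for $u\in B$.

\emph{Choosing a sample.} A subgroup of $(\Z/p^H)^d$ has a generating set of size
$d$, so there are at most $p^{H(d^2+d)}$ cosets of subgroups. Regard them as cells
in $\Z_p^d$. Draw
\[
 s=\bigl\lceil p^h\bigl(H(d^2+d)\ln p+1\bigr)\bigr\rceil
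\]
of the polynomials independently, with probabilities proportional to their
weights. If the polynomials conflicting with a given coset have total weight more
than $p^{-h}$, the sample misses all of them with probability at most
$\exp(-s/p^h)$. By the union bound we can fix a sample with this property:
\begin{quote}
If no sampled polynomial conflicts with a coset, then the polynomials that do
conflict with it have total weight at most $p^{-h}$.
\end{quote}

\emph{Defining the cells.} Put two points of $\Z_p^d$ in the same class if they
agree modulo $p^h$ and every sampled polynomial has the same type at both. A class
$B$ is described by conditions
\begin{equation}\label{eq:cond}
 g_i(u)\in c_i+p^{\nu_i}\Z_p,\qquad \nu_i\le H,
\end{equation}
where $g_i$ runs over the sampled polynomials and the $d$ coordinate functions.
Fix one centre $c_i$ for each ball once and for all. Over all classes, at most
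$spH+dp^h$ different conditions occur.

Fix $u_B\in B$. For $v\in p^h\Z_p^d$ we have
\[
 g_i(u_B+v)\equiv g_i(u_B)+\nabla g_i(u_B)\cdot v\pmod{p^{2h}}.
\]
The coordinate conditions force $v\in p^h\Z_p^d$. Therefore $u_B+v\in B$ if and
only if $p^{-\nu_i}\nabla g_i(u_B)\cdot v\in\Z_p$ for every $i$. The vectors
$p^{-\nu_i}\nabla g_i(u_B)$ generate a $\Z_p$-module of rank $d$, so $d$ of them
form a basis. Number these $1,\dots,d$, and let $T_B$ be the inverse of the matrix
having them as rows. Then $B=u_B+T_B\Z_p^d$, and every entry of $T_B$ is divisible
by $p^h$. Since all $\nu_i\le H$, the cell $B$ is one of the cosets counted above.

\emph{Counting the cells.} For $1\le i\le d$ put
\[
 G_i(v)=p^{-\nu_i}\bigl(g_i(u_B+T_Bv)-c_i\bigr).
\]
The constant term of $G_i$ lies in $\Z_p$, its linear part is the $i$th coordinate
of $v$, and its other coefficients are divisible by $p^{2h-\nu_i}$, hence by $p$.
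By Hensel's lemma, $G_1,\dots,G_d$ have a common zero in $\Z_p^d$, and their
Jacobian there is the identity modulo $p$.

So $B$ contains a solution of $g_1=c_1,\dots,g_d=c_d$ with invertible Jacobian.
The classes are disjoint. By B\'ezout's inequality, a given choice of $d$
conditions therefore arises from at most $D^d$ classes. The number of classes is
at most
\[
 D^d(spH+dp^h)^d=O(r^d\log^{2d}r).
\]

\emph{Bounding the activity.} Let $f$ be a polynomial of $L$ that is not flat on a
class $B$. The non-constant coefficients of $f_B$ are divisible by $p^h$. Since
$f$ is not flat, so is the constant term, and $\|f_B\|\le p^{-h}$.

Suppose further that $f$ does not conflict with $B$, and let its type be
$c+p^\nu\Z_p$. The coefficients of $f_B$ of degree at least two are divisible by
$p^{2h}$. Comparing the values at $0$ and at the standard basis vectors shows that
the linear coefficients are divisible by $p^\nu$. If the type were not $p^H\Z_p$,
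the constant term would have valuation $\nu-1$ and $f$ would be flat. So the type
is $p^H\Z_p$, and $\|f_B\|\le p^{-H}$.

No sampled polynomial conflicts with $B$, so the conflicting polynomials have total
weight at most $p^{-h}$. Hence
\[
 \act(B)\le p^{-h}p^{-h}+p^{-H}=(p+1)p^{-2h}\le r^{-2}.\qedhere
\]
\end{proof}

\begin{remark}
The exponent $d$ is sharp, already for $D=1$. Give weight $1/(dr)$ to each form
$u_j-c$ with $0\le c<r$. If a cell projects onto a ball of radius $\rho\ge1/r$ in
some coordinate, its activity is at least $\rho^2/d$. A cell of activity at most
$r^{-2}$ therefore has Haar measure at most $(\sqrt d/r)^d$.
\end{remark}

\section{Optimising polynomial models}\label{sec:poly}

By \eqref{eq:zoom}, the Cutting Theorem can be applied recursively. We cannot
afford to pass the whole dataset to every cell, so we first show how to thin it.

\begin{lemma}\label{lem:thin}
Let $L$ be a normalised loss of degree $D$, let $t>1$ be a power of $p$, and let
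$0<\zeta<1$. In time nearly linear in the number of input and output terms, one
can construct a normalised loss $L'$ of degree $D$, with integer coefficients in
$[0,t^2)$, such that with probability at least $1-\zeta$,
\[
 |L(u)-L'(u)|\le4t^{-2}\qquad\text{for all }u\in\Z_p^d.
\]
It has $O(t^4\log(t/\zeta))$ terms in general, and $O(t^d+t^2\log(t/\zeta))$ terms
if $D=1$.
\end{lemma}

\begin{proof}
Divide each polynomial by its first unit coefficient and reduce it modulo $t^2$.
This changes the loss by at most $t^{-2}$.

Now divide the polynomials into strata. If $D=1$, a stratum is a residue class of
forms modulo $t$. One of the $d+1$ coefficients equals $1$, so there are at most
$(d+1)t^d$ strata. Put $\Delta=1/t$ in this case. For the general bound use a
single stratum and put $\Delta=1$. At any point $u$, the values $|f(u)|_p$ within a
stratum lie in an interval of length $\Delta$.

Let $R=\lceil\Delta^2t^4\ln(2t^{2d}/\zeta)\rceil$. For a stratum of weight
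$\mu>0$, let $q$ be the least power of $p$ with $q\ge\max(1,R\mu)$. Draw $q$ of
its members independently, with probabilities proportional to their weights, and
give each weight $\mu/q\le1/R$. The total weight is unchanged. The number of terms
is at most $pR$ plus the number of strata.

At a fixed point the new loss is an unbiased sum of independent variables, whose
squared ranges sum to at most $\Delta^2/R$. By Hoeffding's inequality its error
exceeds $t^{-2}$ with probability at most
$2\exp(-2R/(\Delta^2t^4))\le\zeta t^{-2d}$. Take a union bound over
$\{0,\dots,t^2-1\}^d$. Finally, a normalised loss varies by at most $t^{-2}$ on a
residue class modulo $t^2$, which accounts for the remaining error $2t^{-2}$.
\end{proof}

\begin{thm}\label{thm:poly}
Let $d\ge2$ and $\delta>0$. Put $\sigma=d$ if $D=1$, and $\sigma=\max(d,4)$
otherwise. There is a randomised algorithm which, given $0<\eps\le1$ and a
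normalised loss $L$ of degree $D$ with $k$ terms, finds $u\in\Z^d$ with
\[
 L(u)\le\min_{\Z_p^d}L+\eps
\]
in time $\Ot(k+\eps^{-\sigma/2-\delta})$. Here the coefficients are rational and
the weights are given over a common denominator.
\end{thm}

\begin{proof}
Fix a power $r$ of $p$ so large that Theorem~\ref{thm:cut} gives at most
$r^{d+\delta}$ cells. Since $r$ is a constant, there are only constantly many
partitions of $(\Z/pr^2)^d$ into cosets. A suitable one can be found by computing
the activities for each. We parametrise its cells by bounded integer vectors $u_B$
and matrices $T_B$.

Put $\beta_j=(4j+1)r^{-2j}$. We define a procedure $\mathrm{Solve}(L,j)$ that
returns a point $u$ and a number $w$ with
\begin{equation}\label{eq:inv}
 |w-L(u)|\le\beta_j\qquad\text{and}\qquad w\le\min_{\Z_p^d}L+\beta_j .
\end{equation}
For $j=0$ it returns $u=0$ and $w=0$. For $j\ge1$ it does the following.
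\begin{enumerate}
\item Replace $L$ by the loss $L'$ of Lemma~\ref{lem:thin}, with $t=r^j$.
\item Partition $\Z_p^d$ by Theorem~\ref{thm:cut}. On each cell $B$ write
$L'(u_B+T_Bv)=c_B+r^{-2}L_B(v)$, with $L_B$ normalised.
\item Compute $(v_B,w_B)=\mathrm{Solve}(L_B,j-1)$ for each $B$. Return the pair
$(u_B+T_Bv_B,\ c_B+r^{-2}w_B)$ whose second entry is least.
\end{enumerate}
If every thinning succeeds, \eqref{eq:inv} follows by induction, because
$4r^{-2j}+r^{-2}\beta_{j-1}=\beta_j$.

Run $\mathrm{Solve}(L,J)$ with the least $J$ for which $2\beta_J\le\eps$. Its
output has the required accuracy, and $r^{2J}=\Ot(1/\eps)$. There are at most
$r^{(d+\delta)(J-j)}$ calls with parameter $j$. Taking
$\zeta=1/(3Jr^{(d+\delta)J})$, all thinnings succeed with probability at least
$2/3$.

The first call receives $k$ terms. Apart from these, a call with parameter $j$
handles $\Ot(r^{\sigma j})$ terms. All numbers have $\Ot(1)$ bits, since the only
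denominators introduced into the weights are powers of $p$. The total time is
\[
 \Ot\Bigl(k+\sum_{j=0}^{J}r^{(d+\delta)(J-j)}r^{\sigma j}\Bigr)
 =\Ot\bigl(k+r^{(\sigma+\delta)J}\bigr)
 =\Ot\bigl(k+\eps^{-(\sigma+\delta)/2}\bigr).\qedhere
\]
\end{proof}

The theorem applies to the mean absolute residual of any model whose output on each
data point is a polynomial over $\Z_p$ in the parameters. An example is a fixed
network with integral data, integral weights and integral polynomial activations.
The guarantee is global, however many local minima there are.

\section{Implications of the Cutting Theorem for regression}\label{sec:ml}

\subsection{Algorithm}

In Problem~\ref{prob:reg} the coefficients are unbounded and the error is relative.
We reduce to Theorem~\ref{thm:poly} by finding a cell of the right size and shape.
For the loss \eqref{eq:loss}, put
\[
 \Phi(B)=\sum_i\lambda_i\|(\ell_i)_B\|=\sum_i\lambda_i\max_{u\in B}|\ell_i(u)|_p .
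\]

\begin{lemma}\label{lem:local}
If $\Lm>0$, then in deterministic time $\Ot(k)$ one can find a cell $B$ that
contains a minimiser of $L$ and satisfies $\Phi(B)\le(2d+3)\Lm$.
\end{lemma}

\begin{proof}
Fix an optimal vertex $u^*$. It lies in a known cell $p^{-O(b)}\Z_p^d$, for which
$\Phi\le k2^{O(b)}$. Also $\Lm\ge2^{-O(b)}$. Fix a power $q$ of $p$ with
$q\ge2(2d+3)$.

Suppose that $u^*\in B=u_B+\Lambda$, and write $\Phi=\Phi(B)$. Choose a
representative of each of the $q^d$ cosets of $q\Lambda$ in $B$. On each coset $L$
varies by at most $\Phi/q$. Evaluate $L$ at the representatives, and keep those
whose value is within $\Phi/q$ of the least value found. The representative of the
coset of $u^*$ is kept, and every kept point has loss at most $\Lm+2\Phi/q$.

Let $g_0$ be a kept point, and put
\[
 B'=g_0+q\Lambda+\sum_{g\text{ kept}}\Z_p\,(g-g_0).
\]
This is a cell containing $u^*$. By Nakayama's lemma, $d$ kept points
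$g_1,\dots,g_d$, not necessarily distinct, suffice in the last sum. On $B'$ the
strong triangle inequality gives
\[
 |\ell_i|_p\le\max\bigl\{|\ell_i(g_0)|_p,\dots,|\ell_i(g_d)|_p,\ \|(\ell_i)_B\|/q\bigr\}.
\]
Replacing the maximum by a sum, we obtain
\[
 \Phi(B')\le(d+1)\Bigl(\Lm+\frac{2\Phi}{q}\Bigr)+\frac{\Phi}{q}
 \le(d+1)\Lm+\frac{\Phi}{2}.
\]
After $O(b+\log k)$ repetitions, $\Phi\le(2d+3)\Lm$. Each repetition makes $O(1)$
passes over the data and adds $O(1)$ bits to the description of the cell.
\end{proof}

\begin{thm}\label{thm:approx}
Fix a prime $p$, an integer $n\ge1$ and $\delta>0$. For $\eps>0$,
Problem~\ref{prob:reg} can be solved by a randomised algorithm in time
\[
 \Ot\bigl(k+\eps^{-(n+1)/2-\delta}\bigr).
\]
The same holds for every loss of the form \eqref{eq:loss} in $n+1$ variables.
\end{thm}

\begin{proof}
If $\Lm=0$ there is only one vertex, and Lemma~\ref{lem:vertex} finds it. Otherwise
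take $B$ from Lemma~\ref{lem:local}. The function $v\mapsto L(u_B+T_Bv)/\Phi(B)$ is
a normalised loss of degree $1$. Minimise it to additive error $\eps/(2d+3)$ by
Theorem~\ref{thm:poly}. The resulting error in $L$ is at most $\eps\Lm$.
\end{proof}

\subsection{Regularisation}

It is also asked in \cite{BMP} how a regularised problem can be solved. A penalty
$\lambda\sum_j|u_j|_p$ with rational $\lambda>0$ adds at most $d$ terms to
\eqref{eq:loss}, after clearing the denominator of $\lambda$. All of our regression
algorithms therefore handle it at the same cost.

\subsection{A quantum algorithm}

The algorithm of D\"urr and H{\o}yer \cite{DH} finds the least of $N$ values, with
bounded error, using $O(\sqrt N)$ evaluations. Applied to the vertices directly, it
takes time $\Ot(k^{d/2+1})$, since each evaluation reads the whole dataset. Cuttings
remove almost all of this extra factor.

\begin{thm}\label{thm:quantum}
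Fix $p$, $n\ge1$ and $\delta>0$. Problem~\ref{prob:reg} with $\eps=0$ can be solved
in quantum time $\Ot(k^{(n+1)/2+\delta})$.
\end{thm}

\begin{proof}
Rescale $u$, and then all the forms, by powers of $p$, so that the vertices lie in
$\Z_p^d$ and the coefficients lie in $\Z_p$. The losses at vertices are integer
multiples of $p^{-H_0}$ for some $H_0=O(b)$. Choose $H=O(b+\log k)$ with
$p^{H-H_0}>\sum_i\lambda_i$. Define types and conflicts with this $H$, as in
Theorem~\ref{thm:cut}. Let $L_H$ be the loss in which residuals lying in $p^H\Z_p$
count as zero. A minimiser $u$ of $L_H$ on $\Z_p^d$ has $L(u)<\Lm+p^{-H_0}$, so
Lemma~\ref{lem:vertex} turns it into an optimal vertex.

Fix an integer $J\ge1/\delta$, and put $r=\lfloor k^{1/J}\rfloor+1$. A subproblem at
depth $j$ consists of a coset $B$ in $(\Z/p^H)^d$, the list of at most $k/r^j$ forms
that conflict with it, and the constant contribution to $L_H$ of the other forms. At
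depth $J$ the list is empty.

At a smaller depth, sample $s=O(rH)$ forms uniformly from the list, and divide $B$
into classes according to their types. By the union bound in Theorem~\ref{thm:cut},
with probability at least $9/10$ every class conflicts with at most a fraction $1/r$
of the list. The forms are affine, so the conditions \eqref{eq:cond} need no
linearisation. By Nakayama's lemma each class is cut out of $B$ by at most $d$ of
them.

Take as candidates all the $\Ot(r^d)$ sets cut out of $B$ by at most $d$ such
conditions. Reject a candidate if it is empty or has more than $k/r^{j+1}$
conflicts. If the sample was good, the remaining candidates cover $B$. A candidate
and its list are computed in time $\Ot(k/r^j)$ by linear algebra modulo $p^H$. Apply
quantum minimum finding to the candidates, evaluating each recursively. Repeat each
recursive call $\Ot(1)$ times to make its error negligible.

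The cost at depth $j$ satisfies $C_j\le\Ot(r^{d/2})(k/r^j+C_{j+1})$, with
$C_J=\Ot(1)$. Since $d\ge2$ and $J$ is constant,
$C_0=\Ot(r^{Jd/2+1})=\Ot(k^{d/2+1/J})$.
\end{proof}

\section{Optimality of the exponents}\label{sec:lower}

Max-SAT asks for the largest number $\sat(F)$ of clauses of a CNF formula $F$ that
can be satisfied at once. We write $m$ for the number of variables and $M$ for the
number of clauses.

\begin{hyp}
There is no $\gamma>0$ for which Max-SAT has a randomised algorithm running in time
$2^{(1-\gamma)m}(Mm)^{O(1)}$.
\end{hyp}

This follows from the corresponding hypothesis for satisfiability of general CNF
formulas, studied in \cite{PW}. Refutations of the Exponential Time Hypothesis, and
hence of the bounded-width Strong Exponential Time Hypothesis, have recently been
announced; see the account in \cite{Rect}. We use neither. The hypothesis above
allows exponentially many clauses of any width, and we know of no refutation of it.
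The reduction that follows is unconditional.

\subsection{Building a dataset with a prescribed landscape}

Let $N>1$ be a power of $p$. Call a function $\psi$ on $\Z/N$ \emph{balanced} if it
sums to zero on each residue class modulo $N/p$. A \emph{ridge sum} with parameters
$(N,s,Q)$ is a function
\[
 \Psi(u)=\sum_{a=1}^{s}\psi_a\bigl(u\cdot(1,X_a)\bigr),\qquad u\in\Z_p^d,
\]
where $X_a\in\{0,\dots,N-1\}^n$, $Q$ is a positive integer, and each
$\psi_a:\Z/N\to\{-Q,\dots,Q\}$ is balanced.

\begin{lemma}\label{lem:compile}
From a ridge sum one can construct, in time $\Ot(k)$, a dataset of $k=O(s^2Q^2N)$
points with the following property. Every $u$ with $L(u)\le(1+k^{-2})\Lm$ lies in
$\Z_p^d$ and maximises $\Psi$. The data are integers of $O(\log k)$ bits, and the
feature vectors are pairwise distinct.
\end{lemma}

\begin{proof}
Put $E=(2d+1)s$. Let $P$ be the least power of $p$ with $P\ge8EQ$, and put $T=NP$.
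The \emph{bundle} of a pair $(X,\psi)$ consists of $Q+\psi(c)$ copies of the point
$(X,c)$, for each $c\in\{0,\dots,T-1\}$. It has $QT$ points. Take the bundles of the
$s$ pairs $(X_a,\psi_a)$. For $X$ equal to zero or to a standard basis vector, also
take $2s$ copies of the bundle of $(X,0)$, and call these \emph{anchors}. This gives
$E$ bundles and $k=EQT$ points. We make the feature vectors distinct at the end.

Consider one bundle, and suppose that $z=u\cdot(1,X)$ lies in $\Z_p$. At most $2Q$ of
its points have $c\equiv z\pmod T$, and each contributes at most $1/T$ to the loss.
Let $\sum'$ denote summation over the other values of $c$. Then
$\sum'|z-c|_p=S_T$, in the notation of Section~\ref{sec:many}. We claim that
\[
 {\sum}'\psi(c)\,|z-c|_p=-\theta\,\psi(z),\qquad\text{where }\theta=\frac{pP-S_P}{N}.
\]
On a class modulo $N/p$ that does not contain $z$, the distance $|z-c|_p$ is constant
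and $\psi$ sums to zero. The class containing $z$ splits into $p$ classes modulo $N$,
each with $P$ values of $c$. The $p-1$ of them that avoid $z$ lie at distance $p/N$,
and their values of $\psi$ sum to $-\psi(z)$. The remaining one contributes
$\psi(z)S_P/N$. This proves the claim. Note that $P/N\le\theta\le P\le T/2$.

Put $L_0=EQS_T$. Since $2EQ/T\le1/(4N)\le\theta/4$, summing over the bundles gives
\begin{equation}\label{eq:landscape}
 0\le L(u)-\bigl(L_0-\theta\Psi(u)\bigr)\le\frac1{4N}\le\frac{\theta}{4}
 \qquad(u\in\Z_p^d).
\end{equation}
So an integral $u$ that does not maximise $\Psi$ has $L(u)\ge\Lm+3\theta/4$.

If $z\notin\Z_p$, the loss of the bundle is at least $2QT\ge QS_T+2\theta Q$. When
$u\notin\Z_p^d$, one of $u_0,u_0+u_1,\dots,u_0+u_n$ is not integral, so this happens
for at least $2s$ anchors. Every anchor has loss at least $QS_T$, and every other
bundle has loss at least $QS_T-\theta Q$. Since $|\Psi|\le sQ$, we obtain
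\begin{equation}\label{eq:outside}
 L(u)\ge L_0+3\theta sQ\ge\Lm+\theta sQ\qquad(u\notin\Z_p^d).
\end{equation}
Now $\Lm\le L(0)\le k$, so the permitted excess is $k^{-2}\Lm\le1/k\le\theta/4$. This
proves the required property.

Finally, let $U$ be the least power of $p$ with $U\ge k$, and add $iTU$ to the first
feature of the $i$th point. If $\|u\|\le U$, every residual changes by an element of
$T\Z_p$, which affects none of the estimates above. If $\|u\|>U$, some anchor
residual has absolute value $\|u\|\ge2k$, so $L(u)\ge\Lm+k$.
\end{proof}

\subsection{Turning a formula into a ridge sum}

The variables of the formula will be stored in the binary digits of $d$ real
fractions. Reading a few such digits requires only a few Fourier characters.

\begin{lemma}\label{lem:encode}
Fix $\eta>0$. There is a constant $C$ with the following property. Let $F$ have $m$
variables and $M\ge1$ clauses of width at most $W$, where $W\ge\log_2(2Mm)$. In time
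$2^{(1+\eta)m/d+CW}$ one can construct integers $Z,\Gamma$ and a ridge sum $\Psi$
with
\[
 N\le2^{(1+\eta)m/d+CW},\qquad s,Q\le2^{CW},\qquad
 \Bigl|\frac{\max\Psi}{Z}-\Gamma-\sat(F)\Bigr|<\frac12 .
\]
\end{lemma}

\begin{proof}
Implied constants in this proof may depend on $\eta$. Fix an integer $w\ge2/\eta$.

\emph{Storing an assignment.} Split the variables into $d$ lists of length at most
$\lceil m/d\rceil$, numbered $0,\dots,n$. In each list insert the guard digits $01$
after every $w$ variables and at the end. Let $\ell\le(1+\eta)m/d+O(1)$ be the
greatest resulting length, and let $N_0$ be the least power of $p$ with
$N_0\ge2^\ell$. If variable $t$ occupies position $i$ of list $j$, put
\[
 y_t(u)=\sin\bigl(2\pi\,2^{i-1}u_j/N_0\bigr),\qquad z_t=1-y_t^2 .
\]
Read $y_t>0$ as the value $0$, and $y_t<0$ as the value $1$.

Given an assignment, choose integers $0\le u_j<N_0$ so that the binary expansion of
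$u_j/N_0$ begins with the $j$th list. Both a $0$ and a $1$ occur among the $w+1$
digits following any variable. So $2^{i-1}u_j/N_0$ is at distance at least $2^{-w-2}$
from $\frac12\Z$. It follows that each $y_t$ has the correct sign and that
$|y_t|\ge2^{-w}$. Thus every assignment is represented by a point at which all
$z_t\le\rho_0$, where $\rho_0=1-4^{-w}$. Put $\rho=(1+\rho_0)/2$.

\emph{Counting satisfied clauses.} For $0<|y|\le1$ we have
$\sgn y=y\sum_{j\ge0}c_j(1-y^2)^j$, where $c_j=\binom{2j}{j}4^{-j}\in(0,1]$. For a set
$S$ of at most $W$ variables, follow \cite{Sherstov} and truncate the product of these
series by total degree:
\[
 R_S(y)=\prod_{t\in S}y_t\ \cdot\sum_{\sum_{t\in S}j_t\le K}\ \prod_{t\in S}c_{j_t}z_t^{\,j_t}.
\]
All terms of the sum are non-negative, so $|R_S|\le1$ on $[-1,1]^m$. If every
$z_t\le\rho$, then
\[
 \Bigl|R_S(y)-\prod_{t\in S}\sgn y_t\Bigr|\le\sum_{\sum j_t>K}\rho^{\sum j_t}
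 \le\rho^{K/2}(1-\sqrt\rho)^{-W}.
\]
Choose $K=O(W)$ so that the right side is at most $1/(20M)$ and
$3Mm(\rho_0/\rho)^K\le1/20$.

We may assume that no clause repeats a variable. The indicator that a clause on the
variable set $V$ is violated has the form
$2^{-|V|}\sum_{S\subseteq V}\pm\prod_{t\in S}\sgn y_t$. Using the same signs, define
\[
 g(u)=\sum_{\text{clauses}}\Bigl(1-2^{-|V|}\sum_{S\subseteq V}\pm R_S(y(u))\Bigr)
 -3M\sum_{t}(z_t/\rho)^K .
\]
If some $z_t>\rho$, then $g(u)\le2M-3M<0$. Otherwise the first sum is within $1/20$ of
the number of clauses satisfied by the assignment read from $u$. The subtracted term is
always non-negative, and is at most $1/20$ at the representing points chosen above.
Hence $|\max g-\sat(F)|\le1/10$.

\emph{Passing to balanced functions.} Each $R_S$ has degree $O(W)$ in at most $W$
variables. Expanding the sines gives
\[
 g(u)=\sum_{a\in A}\gamma_a\,\chi(a\cdot u/N_0),\qquad\chi(x)=\exp(2\pi\sqrt{-1}\,x),
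\]
with $0\in A\subset\Z^d$, $|A|\le2^{O(W)}$ and $\sum_a|\gamma_a|\le\Gamma$, for a
positive integer $\Gamma\le2^{O(W)}$. The expansion takes time $2^{O(W)}$. Add $\Gamma$
to $\gamma_0$, so that the sum now represents $g+\Gamma$, which takes values in
$[0,2\Gamma]$.

Let $P_0$ be the least power of $p$ with $P_0\ge400\Gamma$. Put $N=N_0P_0$ and
$a^*=P_0a+(1,0,\dots,0)$. On $(\Z/N)^d$ define
\[
 g^*(u)=\cos(2\pi u_0/N)\,\bigl(g(u)+\Gamma\bigr)
 =\sum_{a\in A}\operatorname{Re}\bigl(\gamma_a\chi(a^*\cdot u/N)\bigr).
\]
We have $g^*\le g+\Gamma$ everywhere. When $0\le u_0<N_0$ the cosine is at least
$1-20/P_0^2$, so $g^*\ge g+\Gamma-1/10$ there. Therefore
$|\max g^*-\Gamma-\sat(F)|\le1/5$.

Each $a_0^*$ is a unit modulo $N$. Put $X_a=(a_1^*,\dots,a_n^*)/a_0^*\bmod N$. The term
indexed by $a$ is then $\varphi_a(u\cdot(1,X_a))$, where
$\varphi_a(z)=\operatorname{Re}(\gamma_a\chi(a_0^*z/N))$. This function is balanced,
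because $\chi(a_0^*/p)$ is a non-trivial $p$th root of unity.

Let $Z=10p|A|$. In each class modulo $N/p$, round $p-1$ of the values of $Z\varphi_a$ to
integers with error at most $1$, and choose the last value to make the sum zero. This
gives a balanced integer function $\psi_a$ with $|\psi_a-Z\varphi_a|\le p$. The
resulting ridge sum satisfies $|\Psi/Z-g^*|\le1/10$, which completes the proof.
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{thm:hard}
Fix a prime $p$, an integer $n\ge1$ and $\delta>0$. Consider Problem~\ref{prob:reg} with
$\eps=k^{-2}$, on integer data of $O(\log k)$ bits with distinct feature vectors.
\begin{enumerate}
\item If it has a randomised algorithm running in time $\Ot(k^{n+1-\delta})$, then the
Max-SAT Hypothesis is false.
\item If $n\ge2$ and it has a quantum algorithm running in time
$\Ot(k^{(n+1)/2-\delta})$, then Max-SAT has a quantum algorithm running in time
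$2^{(1-\gamma)m/2}(Mm)^{O(1)}$ for some $\gamma>0$.
\end{enumerate}
In particular, both statements apply to exact algorithms.
\end{thm}

\begin{proof}
We may assume that $\delta\le1/2$. Put $\eta=\delta/(2d)$. We will choose $\gamma>0$
last, and we suppress factors $(Mm)^{O(1)}$. If $M>2^{\gamma m}$, classical or quantum
exhaustive search already meets the required bound. So suppose that $M\le2^{\gamma m}$
and that $m$ is large. Put $W=\lceil6\gamma m\rceil$.

Select each variable independently with probability $1/4$. Call an assignment to the
selected variables \emph{exceptional} if some clause of width greater than $W$ has no
literal made true by it. For a random selection and a uniform assignment, this has
probability at most $M(7/8)^W\le M2^{-\gamma m}$. By Markov's inequality and the law of
large numbers, with probability at least $4/5$ the selection has two properties. At most
a fraction $10M2^{-\gamma m}$ of its assignments are exceptional, and the number $m'$ of
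unselected variables is at least $2m/3$.

For (1), go through all $2^{m-m'}$ assignments to the selected variables. Complete the
exceptional ones by exhaustive search, at total cost $2^{(1-\gamma)m}$. For any other
assignment, the clauses not yet decided have width at most $W$.
Lemmas~\ref{lem:encode} and~\ref{lem:compile} turn them into a dataset with
\[
 k\le2^{(1+\eta)m'/d+O(W)}.
\]
A solution $u$ of the regression problem gives $\max\Psi=\Psi(u)$, and hence the optimum
of the remaining formula. We run the assumed algorithm $O(m)$ times and keep the best
value, so that errors are negligible. Since $(1+\eta)(1-2\eta)\le1-\eta$, the cost,
including construction, is $2^{(1-\eta)m'+O(W)}$. The total over these assignments is at
most
\[
 2^{m-2\eta m/3+O(W)}.
\]
The implied constant does not depend on $\gamma$. For small enough $\gamma$ this is
$O(2^{(1-\gamma)m})$.

For (2), list the exceptional assignments classically, at cost $2^{m/3}$. Apply quantum
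maximum finding to this list, evaluating each entry by a second maximum finding over the
$m'$ remaining variables. Looking up an entry costs at most $2^{m/3}\le2^{m'/2}$, so the
total is $2^{(1-\gamma)m/2}$. Separately, apply maximum finding to all assignments of the
selected variables, rejecting the exceptional ones and evaluating the others by the
assumed algorithm. As $d/2-\delta\ge1$, an evaluation costs $2^{(1-\eta)m'/2+O(W)}$,
including construction. The total is $2^{m/2-\eta m/3+O(W)}$, which again suffices for
small $\gamma$.
\end{proof}

\begin{corollary}
Assume the Max-SAT Hypothesis, and fix $p$, $n\ge1$ and a rational $\alpha>0$. The
infimum of the numbers $c$ for which Problem~\ref{prob:reg} with $\eps=k^{-\alpha}$ can
be solved in randomised time $\Ot(k^c)$ is
\[
 \max\bigl\{1,\ (n+1)\min(1,\alpha/2)\bigr\}.
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:exact} and Theorem~\ref{thm:approx} give the upper bound. We have
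$c\ge1$, because an algorithm may have to locate a single non-zero point among $k-1$
copies of $(0,0)$. For $\alpha\ge2$ apply Theorem~\ref{thm:hard}. For $\alpha<2$, repeat
each point of a $k$-point dataset $\lceil k^{2/\alpha-1}\rceil$ times. This preserves
approximation ratios and gives $k'=\Theta(k^{2/\alpha})$ points, with
$(k')^{-\alpha}\le k^{-2}$. An exponent $1\le c<(n+1)\alpha/2$ would therefore contradict
Theorem~\ref{thm:hard}.
\end{proof}

\subsection{An unconditional bound for black-box search}

Methods such as simulated annealing see the data only by evaluating the loss. For these,
no hypothesis is needed.

\begin{prop}
Let $\xi>0$. Suppose that a randomised algorithm solves Problem~\ref{prob:reg} for
datasets of every size, and accesses the data only through queries $u\in\Z_p^d$, answered
by $L(u)$ to within a factor $1\pm\xi$. Then it makes $\Omega(\eps^{-(n+1)/2})$ queries in
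the worst case as $\eps\to0$. The implied constant does not depend on $\xi$.
\end{prop}

\begin{proof}
Let $\psi(z)=p\,[N\mid z]-[N/p\mid z]$, where the brackets denote indicators. This function
is balanced. For $u^*\in(\Z/N)^d$ put
\[
 \Psi(u)=\sum_{X\in(\Z/N)^n}\psi\bigl((u-u^*)\cdot(1,X)\bigr),
\]
a ridge sum with $s=N^n$ and $Q=p$. If $u_j\not\equiv u_j^*\pmod N$ for some $j\ge1$, the
argument of $\psi$ is equidistributed on a coset of a non-zero subgroup, and $\Psi(u)=0$.
Otherwise $\Psi(u)=s\,\psi(u_0-u_0^*)$. So $\Psi$ vanishes outside $p$ classes modulo $N$,
is at least $s$ at $u^*$, and is non-positive elsewhere.

Apply the construction of Lemma~\ref{lem:compile}, whose estimates remain valid for any
larger power $P$. By \eqref{eq:landscape}, \eqref{eq:outside} and the last paragraph of that
proof, every $u$ outside the class of $u^*$ has $L(u)-\Lm\ge\theta s/2\ge sP/(2N)$. Since
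$\Lm\le k=(2d+1)spNP$, the relative excess is at least $1/(2(2d+1)pN^2)$. Choose
$N=\Theta(\eps^{-1/2})$ so that this exceeds $\eps$. The algorithm must then find the class
of $u^*$.

Take $P$ so large that $\xi L_0\ge1$. By \eqref{eq:landscape}, $L_0$ is a valid answer to
every query outside the $p$ special classes. If $u^*$ is uniform, finding one of those
classes with constant probability takes $\Omega(N^d)$ queries.
\end{proof}

\section{Open problems}

Our constants grow quickly with $p$, $n$ and $1/\delta$, and we have made no attempt to
reduce them. What is the right dependence on $p$? Is a version of the algorithm with sampled
cuttings competitive in practice?

Randomness enters Theorem~\ref{thm:approx} only through Lemma~\ref{lem:thin}. Can it be
removed at no cost in the exponent?

For non-linear models with two or three parameters, Theorem~\ref{thm:poly} gives the exponent
$2$. Can this be lowered to $d/2$?

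Fitting a polynomial of degree $n$ in one variable is the case $X_i=(x_i,\dots,x_i^n)$. Our
algorithms apply to it, but for $n\ge2$ our hard instances do not have this form. Is it easier
than general regression?

\section{Conclusion}

For a fixed prime and a fixed number of features, a $p$-adic linear model can be fitted to
arbitrary data, with any fixed relative accuracy, in nearly linear time. The cost of further
accuracy grows as $\eps^{-(n+1)/2}$ until $\eps$ reaches about $k^{-2}$. At that point it meets
the cost $k^{n+1}$ of an exact solution. Under the Max-SAT Hypothesis neither exponent can be
lowered, even for $p=2$ and a single feature.

\end{document}
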